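# Privacy of Local Information Sharing with Feedback in Cloud-based Multi-sensor Estimation: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ statistically identical sensors, each measuring the sum of a common variable, its own private variable and Gaussian noise. The common and private variables take finitely many values, and a cloud must estimate the common one with error probability at most $\varepsilon$. Nekouei, Skoglund and Johansson showed that the privacy loss per sensor is $O(1/M)$ if the cloud receives only the noisy sum of the measurements. We study the best possible schemes when the cloud sees every individual message, the sensors share no secret, and communication takes $r$ rounds with feedback.

Suppose that two values of the common variable can produce the same noiseless measurement, and that $e^{-cM}\le\varepsilon\le M^{-\gamma}$ with $c$ small and $\gamma>1/2$. For fixed $r$, the minimum total privacy loss is shown to be of the order of the $r$-fold iterated logarithm of $1/\varepsilon$. For binary variables and $\log(1/\varepsilon)=o(M)$, the leading constant is found in closed form. It is also proved that $\log^*(1/\varepsilon)\pm O(1)$ rounds are necessary and sufficient for an average loss of $O(1/M)$, and that no number of rounds improves this rate. The exponent $1/2$ cannot be lowered in general: for one pair of such alphabets, we construct a scheme with zero loss at every sensor and error probability $O(\sqrt{\log M/M})$.

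## I. Introduction

### A. Motivation

A sensor that reports a shared quantity to a cloud may also disclose events in its own surroundings. Nekouei, Skoglund and Johansson [1] quantified this effect for two information sharing schemes. In their local scheme, each sensor sends its own estimate, and for binary variables the privacy loss per sensor tends to a constant. In their global scheme, the channel adds the measurements, and the loss is $O(1/M)$.

The global scheme relies on the cloud being unable to separate the transmissions. It is therefore natural to ask how much of its advantage can be recovered when the cloud does see each message. We show that the answer depends on how many times the cloud may reply to the sensors.

### B. Contributions

We use the model of [1] with identical sensors and Gaussian noise, and optimize over all local schemes with $r$ rounds. The alphabets are said to *collide* if two values of the common variable can give the same noiseless measurement. This is the case in the numerical example of [1]. Without a collision, one round suffices for zero loss and exponentially small error.

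With a collision and error probability $e^{-cM}$, for small $c>0$, we obtain the following optimal rates.

| Rounds | 1 | 2 | 3 | fixed $r$ | $\log^*M+O(1)$ or more |
|---|---|---|---|---|---|
| Order of average loss | $1$ | $\frac{\log M}{M}$ | $\frac{\log\log M}{M}$ | $\frac{\log^{(r-1)}M}{M}$ | $\frac1M$ |

Thus, at this reliability, no one-round scheme avoids a constant loss. Feedback recovers the rate of the global scheme without aggregation, with at most one bit sent per sensor.

The lower bounds hold whenever $\varepsilon\le M^{-\gamma}$ with $\gamma>1/2$. They allow arbitrary finite messages and repeated transmissions by the same sensor. For colliding binary alphabets and $\log(1/\varepsilon)=o(M)$, the leading constant is determined for every fixed $r$. Finally, an example shows that the lower bounds can fail for every $\gamma<1/2$.

### C. Related Work

The closest work is [1], which analyzes two fixed schemes. The authors of [2] optimized a privacy-aware estimator that is trusted with the measurements. Centralized disclosures that are independent of each individual sample were studied in [3], and local privacy mappings for sensor networks in [4], [5].

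Kurri *et al.* [6] considered one-round tests that hide the distribution within a hypothesis class, and proved impossibility results in the absence of a shared key. They also noted that perfect privacy follows from a channel that equalizes the distributions in each class. Our treatment of non-colliding alphabets uses the same idea.

Our converses start from the product structure of communication transcripts [7]. The distributed data processing inequality of Braverman *et al.* [8] uses this structure, and it can be applied here to bound from below, by a constant, the total loss *conditioned on the common variable*. It gives no dependence on $r$ and no growth with $1/\varepsilon$. It also does not bound the unconditional loss of [1], which can be zero (Theorem 5).

Feedback does not improve error exponents in several detection architectures [9]. Under a fixed convex constraint on the channels, sequential interaction changes the sample complexity of binary testing by only a constant factor [10]. On the other hand, interaction can reduce leakage between two agents [11].

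Choosing an experiment according to the current guess goes back to Chernoff [12]. Stages of tower-like growth, and the resulting iterated logarithms, are known in communication complexity [13], [14]. Our scheme combines these two ideas. The main work lies in the matching lower bound.

Section II describes the model, and Section III states the results. Section IV evaluates them in an example, and Section V concludes. The proofs are in the appendices.

## II. System Model

Sensor $i\in\{1,\dots,M\}$ measures
$$Z^i=Y+X^i+N^i .$$
The common variable $Y$ takes values in a finite set $\mathcal Y\subset\mathbb R$, $|\mathcal Y|\ge2$, with probabilities $\pi_y>0$. Each private variable $X^i$ takes values in a finite set $\mathcal X\subset\mathbb R$ with probabilities $p_x>0$. The noises are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. The processes in [1] are i.i.d. in time, and we consider one time instant.

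Logarithms are natural. Constants depend only on $(\mathcal X,\mathcal Y,p,\pi,\sigma)$ unless stated otherwise. For $\varepsilon\le1/e$ we write
$$\ell_0=1/\varepsilon,\qquad \ell_j=\log\ell_{j-1}=\log^{(j)}(1/\varepsilon),$$
and $\log^*(1/\varepsilon)$ is the largest $j$ with $\ell_j\ge1$.

*1) Estimation Problem:* In each round of an *$r$-round local scheme*, the sensors simultaneously send messages from finite alphabets. Let $T_t$ be the record of all messages in the first $t$ rounds, and let $T=T_r$. The cloud feeds the record back after each round. Thus the message of sensor $i$ in round $t$ is a function of $Z^i$, $T_{t-1}$ and an independent private random seed $R^i$. A silent sensor sends a constant. The cloud finally computes the MAP estimate $\hat Y$ of $Y$ from $T$.

*2) Privacy Metric:* As in [1], the privacy level of sensor $i$ is $\mathsf H[X^i|T]$. The total privacy loss is
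$$\Lambda=\sum_{i=1}^M\big(\mathsf H[X^i]-\mathsf H[X^i|T]\big)=\sum_{i=1}^M\mathsf I[X^i;T].$$
Let $\Lambda_r(M,\varepsilon)$ be the infimum of $\Lambda$ over $r$-round schemes with $\Pr(\hat Y\ne Y)\le\varepsilon$. Some sensor always loses at least the average $\Lambda/M$. Conversely, rotating the roles of the sensors over time gives each of them this average loss.

A *collision* is an identity $y+x=y'+x'$ with $y\ne y'$ in $\mathcal Y$ and $x,x'\in\mathcal X$. If one exists, define
$$\kappa=\max_{\text{collisions}}\ \min\Big\{\pi_y\log\frac1{1-p_x},\ \pi_{y'}\log\frac1{1-p_{x'}}\Big\}>0. \tag{1}$$

## III. Privacy Analysis of Local Schemes with Feedback

### A. An Achievable Privacy Level

The first lemma shows that a sensor can prescribe the bias of one bit as a function of its noiseless measurement.

**Lemma 1.** There is $\beta\in(0,1/2]$ such that, for every $f:\mathcal Y+\mathcal X\to[-\beta,\beta]$, a sensor can generate $U\in\{-1,1\}$ from $Z^i$ with $\mathsf E[U\mid Y,X^i]=f(Y+X^i)$.

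*Proof:* See Appendix A.

We call $U$ the *$f$-message*. Given a guess $g$ of $Y$, the cloud can request a function $f$ that is constant on $g+\mathcal X$. Such messages leak only if the guess is wrong. A small group of sensors can therefore produce a guess that protects a much larger group.

**Theorem 1.** There is a constant $A$ such that, if $\varepsilon\le1/e$, $M\ge A\log(1/\varepsilon)$ and $1\le r\le\log^*(1/\varepsilon)$, then
$$\Lambda_r(M,\varepsilon)\le A\log^{(r)}(1/\varepsilon).$$
If in addition there is no collision, then $\Lambda_1(M,\varepsilon)=0$. In both cases each sensor sends at most one bit.

*Proof:* See Appendix A.

In particular, $r=\log^*(1/\varepsilon)$ rounds give $\Lambda\le eA$.

### B. Privacy Limits with a Given Number of Rounds

Fix a collision $y+x=y'+x'$ that attains (1), and write $P_v$ for probability given $Y=v$. We introduce an auxiliary model $P_*$ in which every sensor measures $y+x+N^i$. It arises from $P_y$ when all private variables equal $x$, and from $P_{y'}$ when they all equal $x'$. Define the overlap after $t$ rounds as
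$$\delta_t=\sum_\tau\min\{P_y(T_t=\tau),\,P_{y'}(T_t=\tau),\,P_*(T_t=\tau)\}.$$
Then $\delta_0=1$, and every scheme with error probability at most $\varepsilon$ satisfies
$$\varepsilon\ \ge\ \pi_{\min}\sum_\tau\min\{P_y(T=\tau),P_{y'}(T=\tau)\}\ \ge\ \pi_{\min}\delta_r. \tag{2}$$
The next two lemmas limit how fast the overlap can decrease.

**Lemma 2.** Let $J=\sum_i\mathsf I[X^i;T_1|Y]$. For a constant $c_0$,
$$\log(1/\delta_1)\le J/\kappa+c_0\sqrt J+\log2 .$$

*Proof:* See Appendix C.

**Lemma 3.** There are constants $c_2>1/\pi_{\min}$ and $c_3\ge1$ with the following property. In every scheme with error probability at most $\varepsilon$, if $t<r$ and $\delta_t\ge c_2\varepsilon\sqrt M$, then
$$1/\delta_{t+1}\le\exp\big(c_3(\Lambda+1)/\delta_t\big).$$

*Proof:* See Appendix D.

Thus each round gains at most one exponential, which leads to the main lower bound.

**Theorem 2.** Suppose there is a collision, and fix $\gamma>1/2$.

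(a) For fixed $r\ge1$, if $M\to\infty$ and $\varepsilon\le M^{-\gamma}$, then
$$\Lambda_r(M,\varepsilon)\ge(\kappa-o(1))\log^{(r)}(1/\varepsilon).$$

(b) For every $B$ there is a constant $C$, depending also on $B$ and $\gamma$, such that every scheme with $\Lambda\le B$ and error probability at most $\varepsilon\le\min\{M^{-\gamma},1/e\}$ uses at least $\log^*(1/\varepsilon)-C$ rounds.

*Proof:* See Appendix E.

Theorems 1 and 2 match in order. For binary alphabets, the setting of the asymptotic analysis of the local scheme in [1], the constant $\kappa$ is exact.

**Theorem 3.** Let $\mathcal Y=\{y_1,y_2\}$ and $\mathcal X=\{x_1,x_2\}$ with $y_2-y_1=x_2-x_1>0$. Fix $r\ge1$ and $\gamma>1/2$. If $M\to\infty$, $\varepsilon\le M^{-\gamma}$ and $\log(1/\varepsilon)=o(M)$, then
$$\frac{\Lambda_r(M,\varepsilon)}{\log^{(r)}(1/\varepsilon)}\longrightarrow\kappa=\min\Big\{\pi_{y_1}\log\frac1{p_{x_1}},\ \pi_{y_2}\log\frac1{p_{x_2}}\Big\}.$$
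For $r\ge2$, the last condition can be weakened to $M\ge A\log(1/\varepsilon)$.

*Proof:* See Appendix F.

The limit depends on neither $r$ nor the noise variance.

### C. Privacy Limits with Arbitrarily Many Rounds

We next show that further rounds cannot improve the rate $1/M$ in the range of Theorem 2.

**Theorem 4.** Suppose there is a collision. There is $c>0$ such that every scheme with error probability at most $\varepsilon$, for any $M$ and $r$, satisfies
$$\Lambda+\varepsilon\sqrt M\ge c.$$
If $|\mathcal Y|=2$, it also satisfies $\Lambda+\varepsilon\ge c$.

*Proof:* See Appendix G.

For larger alphabets, the factor $\sqrt M$ cannot be removed. The cloud can deliberately leave an unlikely value of $Y$ unresolved. The sensors then arrange that the evidence about $X^i$ under this value cancels the evidence under the likely value.

**Theorem 5.** Let $\mathcal X=\{0,1\}$ and $\mathcal Y=\{0,1,3,5\}$, with uniform probabilities. These alphabets collide. Nevertheless, for large $M$ there are schemes with $\mathsf I[X^i;T]=0$ for every $i$ that attain either of the following:

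(a) error probability $O(\sqrt{\log M/M})$ in $O(\log M)$ rounds;

(b) for any fixed $\gamma\in(0,1/2)$, error probability at most $M^{-\gamma}$ in a number of rounds independent of $M$.

*Proof:* See Appendix H.

By Theorems 4 and 5, the smallest error probability compatible with zero loss in this example is $M^{-1/2}$, up to a factor $O(\sqrt{\log M})$. Here zero loss refers to each $X^i$ separately, as in the metric of [1].

## IV. Numerical Example

Take the alphabets $\mathcal X=\mathcal Y=\{0,\frac12\}$ used in [1], with uniform probabilities. By Theorem 3, the optimal loss summed over all sensors is $(\frac12+o(1))\log^{(r)}(1/\varepsilon)$ bits, for every noise variance. At $\varepsilon=10^{-12}$, the leading term equals $13.8$, $1.66$ and $0.60$ bits for one, two and three rounds, respectively. These values omit lower-order terms and are not guarantees for a particular $M$.

## V. Conclusions and Future Work

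For colliding alphabets and $e^{-cM}\le\varepsilon\le M^{-\gamma}$ with $\gamma>1/2$, each additional round replaces the optimal total loss by its logarithm, up to constants. About $\log^*(1/\varepsilon)$ rounds attain the rate of the global scheme of [1], and no local scheme does better in this range. Two questions remain open: the exact constant for non-binary alphabets, and the classification of the alphabets that permit zero loss with vanishing error.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $\phi$ be the noise density. The shifts $\phi(\cdot-s)$, $s\in\mathcal Y+\mathcal X$, are linearly independent, as their Fourier transforms show. Their Gram matrix is therefore invertible. Hence some linear combination $h$ of them satisfies $\mathsf E\,h(s+N^i)=f(s)$ for all $s$, and $\sup|h|$ is at most a constant times $\max|f|$. For small $\beta$ we have $|h|\le1$. Sending $U=1$ with probability $(1+h(Z^i))/2$ proves Lemma 1.

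For $g\in\mathcal Y$, define
$$f_g(s)=\beta'\big[(s-g-\max\mathcal X)_+-(g+\min\mathcal X-s)_+\big],$$
where $\beta'>0$ is small enough for Lemma 1. This function is nondecreasing and vanishes on $g+\mathcal X$.

The means $\mathsf E f_g(v+X^i)$ are strictly increasing in $v$. Indeed, let $v<v'$. If $v'>g$, the term with $X^i=\max\mathcal X$ increases strictly. Otherwise $v<g$, and the term with $X^i=\min\mathcal X$ does. Let $2\Delta$ be the smallest gap between these means over all $g$. By Hoeffding's inequality, choosing the mean nearest to the average of $n$ such messages gives error probability at most $2e^{-n\Delta^2/2}$, for every $g$ and every value of $Y$.

Set
$$\varepsilon_1=1/\ell_{r-1},\qquad \varepsilon_t=\ell_{r-t}^{-2}\ \ (2\le t\le r),\qquad n_t=\lceil2\Delta^{-2}\log(2/\varepsilon_t)\rceil .$$
Then $n_t\le A_0\ell_{r-t+1}$ for a constant $A_0$. Start from any guess $g_1$. In round $t$, a group of $n_t$ unused sensors sends $f_{g_t}$-messages, from which the cloud forms the next guess $g_{t+1}$. Thus $\Pr(g_{t+1}\ne Y)\le\varepsilon_t$, and $\varepsilon_r\le\varepsilon$. Since $\ell_j\ge e\,\ell_{j+1}$, at most $2A_0\ell_1$ sensors are used.

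Suppose sensor $i$ sends $U$ in round $t$. Every other message is independent of $X^i$ given $Y$ and the preceding messages. As $X^i$ is independent of $Y$, the chain rule gives
$$\mathsf I[X^i;T]\le\mathsf I[X^i;T|Y]=\mathsf I[X^i;U|Y,T_{t-1}]\le\Pr(g_t\ne Y)\log2 .$$
The first round thus contributes at most $A_0\ell_r$ to $\Lambda$. The later rounds contribute at most
$$\sum_{t=2}^r n_t\varepsilon_{t-1}\le A_0\Big(1+\sum_{j=1}^{r-2}\frac1{\ell_j}\Big)\le2A_0. \tag{3}$$
Any $A\ge3A_0$ gives the first claim.

If there is no collision, $f(y+x)=\beta''y$ is well defined, and it is admissible for small $\beta''>0$. Its messages are independent of the private variables given $Y$. By Hoeffding's inequality, $M\ge A\ell_1$ of them give error probability at most $\varepsilon$ if $A$ is large enough. ∎

## Appendix B: Auxiliary Estimates

Throughout Appendices B–E and G, the scheme has error probability at most $\varepsilon$.

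The event $\{T_t=\tau\}$ has the form $\bigcap_i\{(Z^i,R^i)\in B_i^\tau\}$. Hence the triples $(X^i,Z^i,R^i)$ are independent given $(Y,T_t)$. Given $Y$ and $T_t$, the next round changes the posterior of $X^i$ only through the message of sensor $i$. Since the noise is Gaussian, the record has the same support under every $P_v$ and under $P_*$.

For $v\in\mathcal Y$, define
$$u^v_{i,t}=P_v(X^i=\cdot\mid T_t)-p,\qquad D^v_t=\sum_i\|u^v_{i,t}\|^2,\qquad V^v_t=\mathsf E_v[D^v_{t+1}|T_t],$$
where the norm is Euclidean. Each $\|u^v_{i,t}\|^2$ lies in $[0,2]$. Conditional independence gives
$$\operatorname{Var}_v(D^v_{t+1}|T_t)\le2V_t^v,\qquad \operatorname{Var}_v\Big(\sum_i a_i(X^i)\,\Big|\,T_t\Big)\le\sum_i\|a_i\|^2 \tag{4}$$
for all vectors $a_i\in\mathbb R^{\mathcal X}$ determined by $T_t$.

Also let $\bar u_i=\Pr(X^i=\cdot\mid T)-p$ and $\bar D=\sum_i\|\bar u_i\|^2$. A vector with zero sum satisfies $\|u\|^2\le\|u\|_1^2/2$, so Pinsker's inequality gives $\mathsf E\bar D\le\Lambda$.

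For the fixed collision, put $w_{i,t}=P_y(X^i=x|T_t)/p_x\in(0,1/p_x]$. This is a martingale under $P_y$, and Bayes' rule gives
$$W_t:=\frac{P_*(T_t)}{P_y(T_t)}=\prod_iw_{i,t}.$$
Primes denote the same quantities for $(y',x')$. Then
$$\delta_t=\mathsf E_*\min\{1,1/W_t,1/W_t'\}. \tag{5}$$

The next lemma passes from the unconditional loss to the posteriors given $Y$.

**Lemma 4.** Let $c_1=43/\pi_{\min}$. For all $v$ and $K>0$,
$$P_v(D^v_r>K)\le c_1\big(\Lambda/K+\varepsilon\sqrt{M/K}\big).$$
For $K\ge64$ and $t<r$, the same bound holds for $P_v(V^v_t>K)$.

*Proof:* Let $e_v=\Pr(Y\ne v|T)$. Whether or not $v=\hat Y$, we have $e_v(1-e_v)\le\Pr(\hat Y\ne Y|T)$. Thus $\pi_v\mathsf E_ve_v\le\varepsilon$. Moreover $\|\bar u_i-u^v_{i,r}\|\le\sqrt2e_v$, so
$$\sqrt{D_r^v}\le\sqrt{\bar D}+\sqrt{2M}\,e_v.$$
Applying Markov's inequality to each term yields
$$P_v(D_r^v>K)\le\pi_v^{-1}\big(4\Lambda/K+\varepsilon\sqrt{8M/K}\big). \tag{6}$$

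Now drop the superscript $v$, and condition on a value of $T_t$ with $V_t>K\ge64$. By (4) and Chebyshev's inequality, $D_{t+1}\ge V_t/2\ge32$ with probability at least $7/8$.

Consider $F=\sum_i\langle u_{i,t+1},u_{i,r}\rangle$. Under $P_v$, it is the conditional expectation given $T$ of $\sum_i\big(u_{i,t+1}(X^i)-\langle u_{i,t+1},p\rangle\big)$. Given $T_{t+1}$, it therefore has mean $D_{t+1}$ and, by (4), variance at most $D_{t+1}$. If $D_{t+1}\ge32$, then $F\ge D_{t+1}/2$ with conditional probability at least $7/8$. In that case $F\le\sqrt{D_{t+1}D_r}$ implies $D_r\ge D_{t+1}/4$.

Hence $P_v(V_t>K)\le\frac43P_v(D_r>K/8)$, and (6) completes the proof. ∎

## Appendix C: Proof of Lemma 2

Put $a=p_x$, $\lambda=\log\frac1{1-a}$ and $\psi(w)=w\log w-w+1$. We first show that
$$aw\log w+(1-aw)\log\frac{1-aw}{1-a}\ \ge\ \lambda\,\psi(w),\qquad 0\le w\le1/a. \tag{7}$$
Let $G(w)$ be the left side minus the right side. Then $G(0)=G(1)=G'(1)=0$, and
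$$G''(w)=\frac1w\Big(\frac a{1-aw}-\lambda\Big).$$
Since $a<\lambda<a/(1-a)$, there is $w_0\in(0,1)$ such that $G$ is concave on $[0,w_0]$ and convex on $[w_0,1/a]$. On the convex part, $G$ lies above its tangent at $1$, so $G\ge0$. On the concave part, $G\ge0$ because this holds at both endpoints. This proves (7).

At $w=w_{i,1}$, the left side of (7) is the divergence between the posterior and the prior of $\mathbf 1\{X^i=x\}$ under $P_y$. By data processing,
$$\mathsf E_*\log W_1=\sum_i\mathsf E_y\psi(w_{i,1})\le\frac1\lambda\sum_i\mathsf I[X^i;T_1|Y=y]\le\frac J{\pi_y\lambda}\le\frac J\kappa .$$
The ratio $w\log^2w/\psi(w)$ extends continuously to $[0,1/a]$, so it is bounded. The $w_{i,1}$ are independent under $P_*$, and hence
$$\operatorname{Var}_*(\log W_1)\le\sum_i\mathsf E_y[w_{i,1}\log^2w_{i,1}]=O(J).$$
The same bounds hold for $W_1'$. By Chebyshev's inequality, for a suitable $c_0$, both $\log W_1$ and $\log W_1'$ are at most $J/\kappa+c_0\sqrt J$ with $P_*$-probability at least $1/2$. The lemma follows from (5). ∎

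## Appendix D: Proof of Lemma 3

Define $S_t=\prod_i(1+w_{i,t})/2$, so that $W_t\le S_t^2$. Under $P_y$, $S_t$ is the conditional expectation of $\prod_i(1+\mathbf 1\{X^i=x\}/p_x)/2$ given $T_t$. Therefore $\mathsf E_yS_t=1$.

Given $T_t$, the next message of sensor $i$ has likelihood ratio $w_{i,t+1}/w_{i,t}$ between $P_*$ and $P_y$. We claim that
$$\mathsf E_*[w_{i,t+1}|T_t]\le w_{i,t}+\frac4{p_x}\mathsf E_y[(w_{i,t+1}-1)^2|T_t]. \tag{8}$$
The left side equals $w_{i,t}+\operatorname{Var}_y(w_{i,t+1}|T_t)/w_{i,t}$, which proves (8) when $w_{i,t}\ge1/2$. When $w_{i,t}<1/2$, the expectation on the right is at least $1/4$ by Jensen's inequality, while the left side is at most $1/p_x$. So (8) holds in both cases.

Using (8), conditional independence and $\sum_i(w_{i,t+1}-1)^2\le D^y_{t+1}/p_x^2$, we obtain
$$\mathsf E_*[S_{t+1}|T_t]\le S_t\exp\big(4V_t^y/p_{\min}^3\big). \tag{9}$$
The same holds for $S'_t$ and $V_t^{y'}$.

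Take $c_2=2c_1$ and $K=16c_1(\Lambda+1)/\delta_t\ge64$. Call a value of $T_t$ *good* if
$$V_t^y,\ V_t^{y'}\le K\qquad\text{and}\qquad S_t,\ S_t'\le8/\delta_t .$$
Each of these four conditions fails with probability at most $\delta_t/8$ under the corresponding measure $P_y$ or $P_{y'}$. For the first two, this follows from Lemma 4 and $\delta_t\ge c_2\varepsilon\sqrt M$. For the other two, it follows from Markov's inequality. The measure $\min\{P_y,P_{y'},P_*\}$ on values of $T_t$ has total mass $\delta_t$, so it gives the good values mass at least $\delta_t/2$. Hence $P_*(\text{good})\ge\delta_t/2$.

Let $\Gamma=(8/\delta_t)\exp(4K/p_{\min}^3)$. Given a good value, (9) and Markov's inequality show that $S_{t+1},S_{t+1}'\le4\Gamma$ with $P_*$-probability at least $1/2$. By (5),
$$\delta_{t+1}\ge\frac{\delta_t}{64\Gamma^2}=\frac{\delta_t^3}{4096}\exp\big(-8K/p_{\min}^3\big).$$
This is at least $\exp(-c_3(\Lambda+1)/\delta_t)$ for a large enough constant $c_3$. ∎

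## Appendix E: Proof of Theorem 2

Put $K=1/(\varepsilon\sqrt M)$ and $\rho=1-1/(2\gamma)>0$. The assumption $\varepsilon\le M^{-\gamma}$ gives $K\ge\varepsilon^{-\rho}$.

*Step 1: iterating Lemma 3.* Let $b=c_3(\Lambda+1)$. We claim that, for $s\in\{0,1\}$,
$$\exp^{(r-s)}(2b/\delta_s)\ \ge\ K/c_2\ \ge\ \varepsilon^{-\rho}/c_2, \tag{10}$$
where $\exp^{(j)}$ is the $j$-fold exponential.

Define $G_s=2b/\delta_s$ and $G_{t+1}=e^{G_t}$, and suppose that $G_r<K/c_2$. If $t<r$ and $2b/\delta_t\le G_t$, then $\delta_t>c_2\varepsilon\sqrt M$, and Lemma 3 gives
$$2b/\delta_{t+1}\le2b\,e^{G_t/2}\le G_te^{G_t/2}\le G_{t+1}.$$
By induction, $2b/\delta_r\le G_r$. Hence $\delta_r>c_2\varepsilon>\varepsilon/\pi_{\min}$, contradicting (2). This proves (10).

If $\Lambda\le B$, then (10) with $s=0$ gives $1/\varepsilon\le\exp^{(r+C)}(1)$ for a constant $C$ as in the statement. This proves part (b).

*Step 2: comparing $J$ with $\Lambda$.* For part (a), we may assume $\Lambda\le\kappa\ell_r$. We show that, for each fixed $\eta\in(0,1)$,
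$$\Lambda\ge(1-\eta)J-o(1). \tag{11}$$

The quantity $V_0^v$ is deterministic. For large $M$, Lemma 4 shows that it exceeds $\max\{64,4c_1\Lambda\}$ with probability less than one. Hence $V_0^v=O(\ell_1)$, and (4) gives
$$\mathsf E_v\big[D_1^v\mathbf 1\{D_1^v>K\}\big]\le\frac{(V_0^v)^2+2V_0^v}K\longrightarrow0. \tag{12}$$

Define the probability vectors and scores
$$q_i^v=p+(1-\eta)\mathbf 1\{D_1^v\le K\}\,u^v_{i,1},\qquad F^v=\sum_i\log\frac{q_i^v(X^i)}{p_{X^i}}.$$
Since $q_i^v\ge\eta p$ and $|\log z|\le|z-1|/\eta$ for $z\ge\eta$, Cauchy–Schwarz gives $|F^v|\le\sqrt{MK}/(\eta p_{\min})$. The vector $q_i^{\hat Y}$ is determined by $T$. Nonnegativity of divergence therefore implies
$$\Lambda\ \ge\ \mathsf EF^{\hat Y}\ \ge\ \mathsf EF^Y-\frac{2\varepsilon\sqrt{MK}}{\eta p_{\min}}.$$
The last term tends to zero because $\varepsilon\sqrt{MK}=K^{-1/2}$.

By concavity of the logarithm,
$$\mathsf E_v[F^v|T_1]\ge(1-\eta)\mathbf 1\{D_1^v\le K\}\sum_i\mathsf D\big[p+u^v_{i,1}\,\big\|\,p\big].$$
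The sum of divergences is at most $D_1^v/p_{\min}$, and its mean, averaged over $v$ with weights $\pi_v$, is $J$. By (12), removing the indicator changes the expectation by $o(1)$. This proves (11).

*Step 3: conclusion.* For $r\ge2$, take $r$ logarithms in (10) with $s=1$. For $r=1$, use (2). In both cases,
$$\ell_r\le\log(1/\delta_1)+\log(\Lambda+1)+O(1).$$
By Lemma 2, (11) and $\Lambda\le\kappa\ell_r$,
$$\ell_r\le\frac{\Lambda}{(1-\eta)\kappa}+O(\sqrt{\ell_r}).$$
Since $\ell_r\to\infty$ and $\eta$ is arbitrary, part (a) follows. ∎

## Appendix F: Proof of Theorem 3

The only collision is $y_1+x_2=y_2+x_1$, so (1) has the stated value. Theorem 2 gives the lower bound.

For the upper bound, we change the first round of the scheme in Appendix A. By reflection, we may assume $\kappa=\pi_{y_2}\log(1/p_{x_2})$. Consider the message $U=\mathbf 1\{Z^i>z\}$, and let $m_j=P_{y_j}(U=1)$. As $z\to\infty$, the Gaussian tail centered at $y_2+x_2$ dominates the other tails. Hence $m_1=o(m_2)$, and the posterior of $X^i$ given $Y=y_2$ and $U=1$ tends to the point mass at $x_2$.

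The outcome $U=0$ moves the posterior by $O(m_2)$, and so contributes $O(m_2^2)$ to the mutual information. The outcome $U=1$ under $y_1$ contributes $O(m_1)$. Therefore
$$\mathsf I[X^i;U|Y]=(\kappa+o(1))m_2.$$
For fixed $\alpha\in(0,1)$, we also have
$$\mu:=-\log\big(m_1^\alpha m_2^{1-\alpha}+(1-m_1)^\alpha(1-m_2)^{1-\alpha}\big)=(1-\alpha+o(1))m_2.$$
Given $\eta>0$, fix a small $\alpha$ and then a large $z$ so that $\mathsf I[X^i;U|Y]\le(\kappa+\eta)\mu$.

Let $n_1=\lceil\ell_r/\mu\rceil$ sensors send this message in the first round. By the Chernoff bound, the MAP guess has error probability at most $e^{-n_1\mu}\le1/\ell_{r-1}=\varepsilon_1$. The later rounds are unchanged, so (3) gives $\Lambda\le(\kappa+\eta)\ell_r+O(1)$.

Under either set of assumptions, $n_1=o(M)$, and the later rounds use at most $2A_0\ell_1\le2M/3$ sensors for large $M$. Thus there are enough sensors. Letting $\eta\to0$ completes the proof. ∎

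## Appendix G: Proof of Theorem 4

We first prove the following claim. *If $D_r^y\to0$ in $P_y$-probability along a sequence of schemes, then the total variation distance between the laws of $T$ under $P_y$ and $P_*$ tends to zero.* Here $M$ and $r$ may vary along the sequence.

Write $w_i=w_{i,r}$ and $Q=\sum_i(w_i-1)^2$, so that $Q\to0$ in probability. Put
$$L_\pm=\prod_i\big(1\pm p_x(w_i-1)\big).$$
All factors are positive. As for $S_t$ in Appendix D, conditional independence gives $\mathsf E_yL_\pm=1$. Also $1-Q\le L_+L_-\le1$. Hence
$$\mathsf E_y\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2-2\,\mathsf E_y\sqrt{L_+L_-}\to0.$$
Together with $L_+L_-\to1$, this gives $L_+\to1$ in probability. On $\{Q\le1/4\}$,
$$\log L_+=p_x\sum_i(w_i-1)+O(Q),\qquad\log W_r=\sum_i(w_i-1)+O(Q).$$
Thus $W_r\to1$ in probability, and the distance $\mathsf E_y(1-W_r)_+$ tends to zero. The claim holds equally for $y'$.

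*General alphabets.* Suppose that $\Lambda+\varepsilon\sqrt M\to0$ along a sequence. By Lemma 4 and the claim, the laws of $T$ under $P_y$ and $P_{y'}$ both approach its law under $P_*$. The sum in (2) then tends to one, contradicting $\varepsilon\to0$.

*Binary $\mathcal Y$.* Suppose that $\mathcal Y=\{y,y'\}$ and $\eta=(\Lambda+\varepsilon)^{1/4}\to0$ along a sequence. By revealing the messages one at a time, we may assume that one sensor speaks in each round. Let $\theta$ be the first $t$ with $\max\{D_t^y,D_t^{y'}\}>\eta$, or $r$ if there is none. The record $T_\theta$ is that of another local scheme. Each round changes only one summand of $D_t^v$, so $D_\theta^y,D_\theta^{y'}\le3$ once $\eta\le1$.

Let $E_v=\{D_\theta^v>\eta\}$ and
$$F=\mathbf 1_{E_y}\sum_i\big(u^y_{i,\theta}(X^i)-\langle u^y_{i,\theta},p\rangle\big).$$
Given $T_\theta$ and either value of $Y$, the mean of $F$ has magnitude at most $3$ by Cauchy–Schwarz, and its variance is at most $3$ by (4). Thus $\mathsf EF^2\le12$. Also $|\mathsf E[F|T]|\le\sqrt{3\bar D}$. It follows that
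$$\pi_y\eta P_y(E_y)\le\mathsf E[F\mathbf 1\{Y=y\}]\le\mathsf E[F\mathbf 1\{\hat Y=y\}]+\sqrt{12\varepsilon}\le\sqrt{3\Lambda}+\sqrt{12\varepsilon}.$$
Hence $P_y(E_y)\to0$, and likewise $P_{y'}(E_{y'})\to0$.

The claim now applies to the stopped scheme, so the distance between the laws of $T_\theta$ under $P_y$ and $P_{y'}$ tends to zero. In particular, $E_y\cup E_{y'}$ has vanishing probability under both measures. Outside this event, $T_\theta=T$. So the distance between the two laws of $T$ also tends to zero, again contradicting (2). ∎

## Appendix H: Proof of Theorem 5

Let $\lambda=\log\frac{1+\beta}{1-\beta}$. Take the batch size $b=1$ for part (a). For part (b), take $b=\lfloor\eta\lambda^{-1}\log M\rfloor$ with $0<\eta<1/2-\gamma$. Set
$$\theta=4\beta^{-1}e^{\lambda b}\sqrt{\log M/M},$$
which is less than one for large $M$.

*First phase.* In each round, $b$ unused sensors send $f$-messages, where $f=-\beta$ on $\{0,1,2\}$ and $f=\beta$ on $\{3,4,5,6\}$. Let $\Sigma$ be the sum of the messages so far. The posterior odds of $Y\in\{3,5\}$ against $Y\in\{0,1\}$ are $\omega=e^{\lambda\Sigma}$, and the two values in each pair remain equally likely. The phase stops when $\omega\le\theta$ or $\omega\ge1/\theta$. It stops in favor of the wrong pair with probability at most $\theta$.

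Let $C=\max\{2/(\beta\lambda),8/\beta^2\}$. If the phase has not stopped after $\lceil C\log M/b\rceil$ rounds, the scheme ends. In that event, the $n\ge C\log M$ messages satisfy $|\Sigma|\le\lambda^{-1}\log M\le\beta n/2$. Given $Y$, a sum of $n$ such messages has mean $\pm\beta n$. By Hoeffding's inequality, the event has probability at most $e^{-n\beta^2/8}\le1/M$.

*Second phase.* In one further round, $\lceil M/2\rceil$ unused sensors send $f$-messages with
$$f(v+x)=m_v+a_v\big(x-\tfrac12\big),\qquad v\in\mathcal Y,\ x\in\mathcal X.$$

If $\omega\ge1/\theta$, take all $a_v=0$, $m_0=m_1=0$, $m_3=-\beta$ and $m_5=\beta$. The sign of the sum of the messages distinguishes $3$ from $5$ with exponentially small error.

If $\omega\le\theta$, take
$$m_0=m_3=-\frac{\beta\omega}2,\qquad m_1=m_5=\frac{\beta\omega}2,\qquad a_0=a_1=\beta\omega,\qquad a_3=a_5=-\beta .$$
The only collision is $0+1=1+0$, where both expressions give $f(1)=0$. Also $|f|\le\beta$, so Lemma 1 applies. The last batch changed $\log\omega$ by at most $\lambda b$, so $\omega\ge\theta e^{-\lambda b}$. The sign of the sum therefore distinguishes $0$ from $1$ with error probability at most $\exp(-M\beta^2\omega^2/16)\le1/M$.

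The total error probability is at most $\theta+O(1/M)$, and the number of rounds is at most $\lceil C\log M/b\rceil+1$. These are the bounds claimed in (a) and (b).

*Privacy.* If sensor $i$ belongs to the first phase or is never used, then $X^i$ is independent of $(Y,T)$. Now let $i$ be a second-phase sensor, and condition on a first-phase record after which the second phase is run. Then $X^i$ is still uniform and independent of $Y$. The posterior of $Y$ is proportional to $(k_0,k_1,k_3,k_5)=(1,1,\omega,\omega)$. The joint probability of $X^i=x$ and the second-phase messages $(u_j)$ is proportional to
$$\sum_vk_v\Big(1+u_im_v+u_ia_v\big(x-\tfrac12\big)\Big)\prod_{j\ne i}(1+u_jm_v).$$
If $\omega\ge1/\theta$, this does not depend on $x$ because all $a_v$ vanish. If $\omega\le\theta$, the terms involving $x$ cancel in pairs, since $m_0=m_3$, $m_1=m_5$ and
$$k_0a_0+k_3a_3=k_1a_1+k_5a_5=0 .$$
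Thus $X^i$ is uniform given every value of $T$, and $\mathsf I[X^i;T]=0$. ∎
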